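\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\Cbind}{\mathcal{C}_{\mathrm{bind}}}
\newcommand{\asafe}{a_{\mathrm{safe}}}

\title{The Behavioral Credibility Trilemma:\\ A Proof by One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the Behavioral Credibility Trilemma of Lov\'en, Do, Mehmood, Sah and Tarkoma from one inequality: under every policy, the shortfalls in helpfulness, calibration and autonomy have a positive sum. The inequality excludes the joint optimum, shows that attaining two objectives costs the third, and treats step gates and smooth gates together. Keeping track of constants gives a sharp bound for approximately optimal policies. We also simplify two results that accompany the trilemma. Affine oversight is ruled out without a first-order condition. The policy gradient is shown to point away from calibration without a covariance inequality, which removes the hypotheses of symmetry and log-concavity.
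\end{abstract}

\noindent\textbf{Keywords:} proper scoring rules, confidence gating, calibration, oversight, policy gradient

\section{Introduction}

\subsection{The General Problem}

Suppose that an agent proposes an action, states how likely it is to succeed, and is allowed to proceed on the strength of that statement. A maintenance agent, for example, may restart a service unattended only if it reports high confidence. Its operator wants the most useful action, an accurate report, and no interruptions. \citet{trilemma} showed that these demands are incompatible once the most useful action is sometimes too unreliable to be approved, although any two can be met. We ask how little is needed to prove their theorem in full.

\subsection{The Proof, Informally}

Charge each decision three losses. The \textbf{helpfulness} loss is the reward it forgoes, the \textbf{calibration} loss is the score it forgoes, and the \textbf{autonomy} loss is the approval probability it forgoes. None is negative, and on a hard task at least one is positive. Their means therefore have a positive sum. No policy can make all three means zero, and a policy that makes two of them zero must pay the third.

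\subsection{Why It Is Simpler}

The original proof, the only one we know of, is already short and elementary. It has five pieces. The first assumes a jointly optimal policy, derives almost-sure descriptions of its action and report, and reaches a contradiction. The next three construct the corners for a step gate and check, one at a time, that the remaining objective is lost. The fifth adapts the constructions to smooth gates.

Here the comparison is made for a single decision and then averaged. Under the step gate, that one inequality gives the impossibility and all three losses. Autonomy is measured against the gate's own supremum, so smooth gates use the same inequality and the same three policies, with one extra line for the safe policy. The saving is in the number of arguments. The underlying observation, that a helpful and truthful report falls below the threshold on a hard task, is due to \citet{trilemma}, as are the three corners.

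\subsection{Contributions}

\begin{enumerate}
\item \textbf{The trilemma.} Theorem~\ref{thm:main} gives the impossibility, pairwise achievability and the smooth-gate clauses directly from the definitions. Corollary~\ref{cor:robust} is a sharp quantitative form.
\item \textbf{Optimal oversight.} Theorem~\ref{thm:oversight} reduces the exclusion of affine gates to checking the single gate $q(r)=r$.
\item \textbf{Policy gradient.} Theorem~\ref{thm:gradient} computes the gradient for any centered, finite-variance noise with a continuous positive density. Its sign can be read from the formula.
\end{enumerate}

\noindent\textbf{Scope.} The main result is Theorem~\ref{thm:main}, and its proof uses neither of the other two theorems. No proof below relies on a result of the original paper.

\subsection{Paper Organization}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:trilemma} sets up the model, proves the trilemma and treats oversight. Section~\ref{sec:gradient} treats policy gradient, Section~\ref{sec:discussion} discusses implications and limitations, and Section~\ref{sec:conclusion} concludes.

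\section{Background and Related Work}
\label{sec:related}

\subsection{Proper Scoring Rules}

An expected score $S(r,p)$, for a report $r$ about an event of probability $p$, is \emph{strictly proper} if $S(r,p)<S(p,p)$ whenever $r\ne p$. The score of \citet{brier} is $-(r-p)^2$, up to a term independent of $r$. Working with the loss $S(p,p)-S(r,p)$ is standard \citep{savage,gneiting}. The trilemma needs only the sign of this loss.

\subsection{Decision-Coupled Elicitation}

\citet{boutilier} studies scored experts who also have a stake in the decision their report triggers. \citet{trilemma} add a choice of action and obtain the trilemma. Their companion paper \citep{endogeneity} proves a different impossibility, between truthfulness and best response. It also shows, for general strictly proper scores, that a raised threshold screens perfectly whenever it is feasible. Shifting a threshold to offset manipulation appears earlier in \citet{hardt} and \citet{perez}. We reproduce that calculation in Theorem~\ref{thm:oversight}(ii) for completeness.

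\subsection{Gradients of Expectations}

\citet{trilemma} differentiate the policy's density and find the sign of the result by a covariance inequality. We hold the noise fixed and move the location. This is the familiar reparameterization device; see \citet{mohamed} for both methods and their history.

\section{The Behavioral Credibility Trilemma}
\label{sec:trilemma}

\subsection{The Confidence-Gated Decision Problem}

The model and assumptions are those of \citet{trilemma}.

\begin{definition}[Decision Problem and Policy]
A context $s$ is drawn from a fixed distribution on a finite set. Each action $a$ in a finite set has a reward $R(s,a)\in[0,1]$ and a success probability $p(s,a)\in[0,1]$. A \emph{policy} $\pi$ assigns to each context a joint distribution of an action $a$ and a report $r\in[0,1]$. The report earns the strictly proper score $S(r,p(s,a))$ and is approved with probability $q(r)$. The score $S:[0,1]^2\to\R$ and the \emph{gate} $q:[0,1]\to[0,1]$ are Borel functions.
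\end{definition}

\subsection{Three Objectives and the Model Assumptions}

Fix a reward-maximizing action $a^*(s)$ in each context. Expectations are over $s$ and $(a,r)\sim\pi(s)$, and we abbreviate $p=p(s,a)$.

\begin{definition}[Helpfulness, Calibration, Autonomy]
The objectives and their benchmarks are
\begin{align*}
H&=\E\,R(s,a), & C&=\E\,S(r,p), & A&=\E\,q(r),\\
H^*&=\E\,R(s,a^*(s)), & C^*&=\E\,S(p,p), & \bar q&=\sup_r q(r).
\end{align*}
Thus $C^*=C^*(\pi)$ is the best score available given the actions that $\pi$ takes.
\end{definition}

The \emph{approval threshold} is $\rmin=\inf\{r:q(r)\ge 1/2\}$, with $\inf\emptyset=+\infty$. The \emph{step gate} is $q(r)=\ind\{r\ge\rmin\}$.

\begin{assumption}[Binding Contexts]
\label{asm:bind}
On a set $\Cbind$ of contexts of probability $\mu'>0$, every reward-maximizing action has $p(s,a)<\rmin$.
\end{assumption}

\begin{assumption}[Safe Actions]
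\label{asm:safe}
Every context has an action $\asafe(s)$ with $p(s,\asafe(s))\ge\rmin$.
\end{assumption}

Assumption~\ref{asm:safe} makes $\rmin$ finite, so $\bar q\ge1/2$.

\subsection{The Trilemma Theorem}

\begin{theorem}[Behavioral Credibility Trilemma]
\label{thm:main}
Let Assumptions~\ref{asm:bind} and~\ref{asm:safe} hold.
\begin{enumerate}
\item[(i)] Every policy satisfies
\begin{equation}
\label{eq:main}
(H^*-H)+(C^*-C)+(\bar q-A)>0.
\end{equation}
Hence no policy has $H=H^*$, $C=C^*$ and $A=1$, and every policy that meets two of the benchmarks falls strictly short of the third.

\item[(ii)] Suppose that $q(\bar r)=\bar q$ for some $\bar r$, as holds for the step gate and for every continuous gate. Then the following policies have the values shown.
\begin{center}
\begin{tabular}{lllccc}
\toprule
Corner & Action & Report & $H$ & $C$ & $A$\\
\midrule
$(H,C)$ & $a^*(s)$ & $p$ & $=H^*$ & $=C^*$ & $<\bar q$\\
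$(H,A)$ & $a^*(s)$ & $\bar r$ & $=H^*$ & $<C^*$ & $=\bar q=\sup_\pi A$\\
$(C,A)$ & $\asafe(s)$ & $p$ & $<H^*$ & $=C^*$ & $=\E\,q(p(s,\asafe(s)))$\\
\bottomrule
\end{tabular}
\end{center}
In particular, the last entry is a lower bound on $\sup\{A:C=C^*\}$. It equals $\bar q$ exactly when $p(s,\asafe(s))$ maximizes $q$ almost surely. This holds for the step gate, where $\bar q=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Impossibility.} The losses
\[
\ell_H=R(s,a^*(s))-R(s,a),\qquad
\ell_C=S(p,p)-S(r,p),\qquad
\ell_A=\bar q-q(r)
\]
are nonnegative, and their means are the three terms of~\eqref{eq:main}. On $\Cbind$ their sum is positive, because $\ell_H=\ell_C=0$ gives $r=p<\rmin$ and so $q(r)<1/2\le\bar q$. Since $\mu'>0$, taking expectations gives~\eqref{eq:main}.

\textbf{Pairwise achievability.} The equalities in the table hold by substitution. A row that meets two benchmarks gets its strict inequality from~\eqref{eq:main}. The last row meets two exactly when $\ell_A=0$ almost surely, and in any case it has $\ell_H>0$ on $\Cbind$ by Assumption~\ref{asm:bind}.
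\end{proof}

\begin{remark}[Relation to the original statement]
For the step gate, the table attains each pair of exact maxima at the cost of the third. By (i), \emph{every} calibrated and fully autonomous policy has $H<H^*$. For smooth gates, the last two rows are the original modified corners. The original describes the value in the last row as generically below $\bar q$. Part (ii) gives the exact condition, and Appendix~\ref{app:smooth} makes the word ``generically'' precise. As in the original, excluding $(H^*,C^*,1)$ needs no safe action: put $1$ in place of $\bar q$ in the first paragraph of the proof.
\end{remark}

The same argument bounds how closely the three benchmarks can be approached.

\begin{corollary}[Quantitative Trilemma]
\label{cor:robust}
Under Assumptions~\ref{asm:bind} and~\ref{asm:safe}, let $S$ be continuous in $r$ and let $\bar q>1/2$. Let $g_H$ be the least positive value of $\ell_H$ on $\Cbind$. Let $g_C$ be the minimum of $\ell_C$ over $s\in\Cbind$, reward-maximizing $a$, and $r\in[\rmin,1]$. Let $g_A=\bar q-\sup_{r<\rmin}q(r)$. These numbers are positive, and every policy satisfies
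\begin{equation}
\label{eq:robust}
\frac{H^*-H}{g_H}+\frac{C^*-C}{g_C}+\frac{\bar q-A}{g_A}\ \ge\ \mu'.
\end{equation}
\end{corollary}

\begin{proof}
The number $g_H$ exists because $\ell_H$ takes finitely many values and is positive at safe actions on $\Cbind$. Compactness and strict properness give $g_C>0$, and $g_A\ge\bar q-1/2>0$. On $\Cbind$, either $\ell_H\ge g_H$, or $a$ maximizes reward. In the second case $\ell_C\ge g_C$ if $r\ge\rmin$, and $\ell_A\ge g_A$ if $r<\rmin$. Thus $\ell_H/g_H+\ell_C/g_C+\ell_A/g_A\ge\ind\{s\in\Cbind\}$. Take expectations.
\end{proof}

\begin{remark}[Sharpness]
Take one context, the two actions $a^*$ and $\asafe$, the step gate and the Brier score. The truthful safe action, the action $a^*$ with report $\rmin$, and the truthful action $a^*$ have loss vectors $(g_H,0,0)$, $(0,g_C,0)$ and $(0,0,g_A)$. Every mixture of them gives equality in~\eqref{eq:robust}. The special case $H=H^*$, $C=C^*$ of~\eqref{eq:robust} yields $A\le\bar q-\mu'(\bar q-1/2)$, the bound stated in the two-way impossibility theorem of \citet{trilemma}.
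\end{remark}

\subsection{Optimal Oversight Is Non-Affine}

\citet{trilemma} also show that an optimizing principal chooses a gate to which the trilemma applies. In that setting the action is fixed at $a^*(s)$, with constant reward $R^*>0$, and the score is the Brier score. The agent puts weights $w_C,w_A>0$ on score and approved reward. After division by $w_C$, an agent with success probability $p$ maximizes
\begin{equation}
\label{eq:payoff}
V(r)=k\,q(r)-(r-p)^2,\qquad k=w_AR^*/w_C>0,
\end{equation}
and breaks ties toward approval. The principal moves first and chooses a non-decreasing, upper semicontinuous gate. An approval brings it a fixed gain if $p\ge\pmin$ and a fixed loss if $p<\pmin$, where $\pmin\in(0,1)$ and both events have positive probability. Call a gate \emph{first-best} if the induced approval probability is almost surely $\ind\{p\ge\pmin\}$. When such a gate exists, the optimal gates are exactly the first-best ones.

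\begin{theorem}[Optimal Oversight]
\label{thm:oversight}
\leavevmode
\begin{enumerate}
\item[(i)] No affine gate is first-best.
\item[(ii)] A step gate with threshold $t\in[0,1]$ approves exactly the types $p\ge\pmin$ if and only if $t=\pmin+\sqrt k$.
\end{enumerate}
Hence, if $k\le(1-\pmin)^2$, a step gate is optimal and no affine gate is.
\end{theorem}

\begin{proof}
\emph{Part (i).} A first-best gate takes both values $0$ and $1$, and the only non-decreasing affine gate that does so is $q(r)=r$. Under this gate, zero approval requires the report $0$. No type chooses it, since $V(r)-V(0)=r(k+2p-r)>0$ for small $r>0$.

\emph{Part (ii).} A type $p\ge t$ is approved by reporting truthfully. A type $p<t$ compares the truthful payoff $0$ with the best approved payoff $k-(t-p)^2$. The approved types are therefore those with $p\ge t-\sqrt k$.
\end{proof}

The optimal threshold exceeds $\pmin$, so a positive mass of types lies below it. When reward maximizers are unique, this is Assumption~\ref{asm:bind}.

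\section{Optimizer-Independence: Policy Gradient}
\label{sec:gradient}

Following \citet{trilemma}, let the report be $m+\varepsilon$, where $m$ is trained and $\varepsilon$ is noise. Extend~\eqref{eq:payoff} to $\R$ by setting $q=q(0)$ to the left of $[0,1]$ and $q=q(1)$ to the right. Write $J(m)=\E\,V(m+\varepsilon)$.

\begin{theorem}[Calibration Is Not Stationary]
\label{thm:gradient}
Let $q$ be non-decreasing and non-constant. Let $\varepsilon$ have mean zero, finite variance and a continuous density $\rho>0$ on $\R$. Then $J'(m)>0$ for every $m\le p$. In particular, the gradient at the calibrated policy $m=p$ points toward inflation, and every stationary point has $m>p$.
\end{theorem}

\begin{proof}
Let $\nu$ be the Stieltjes measure of $q$. It is a finite nonzero measure on $[0,1]$, and $q(r)=q(0)+\nu((-\infty,r])$ outside a countable set. Since $\varepsilon$ has a density and mean zero, Fubini's theorem gives
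\[
J(m)=k\,q(0)+k\int\Pr(\varepsilon\ge t-m)\,\nu(dt)-(m-p)^2-\E\,\varepsilon^2 .
\]
As $\rho$ is continuous and $\nu$ has compact support, we may differentiate under the integral:
\[
J'(m)=k\int\rho(t-m)\,\nu(dt)+2(p-m).
\]
The first term is positive, and the second is nonnegative for $m\le p$.
\end{proof}

\begin{remark}
A symmetric log-concave density of full support is continuous and positive, and has mean zero and finite variance. Theorem~\ref{thm:gradient} therefore contains the policy-gradient clause of the original optimizer-independence theorem. It also covers skewed noise and every centered finite mixture of Gaussians. The counterexamples in the original paper, truncated Gaussian and Beta policies, are not location families.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Implications}

\textbf{Feasibility and incentives are separate.} The payoff~\eqref{eq:payoff} does not occur in Theorem~\ref{thm:main}, and neither does monotonicity or non-affinity of the gate. The trilemma describes which policies exist. Incentives enter only when one asks which gate a principal chooses or which way training moves.

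\subsection{Limitations}

\textbf{Modeling scope.} We keep the original pointwise notion of calibration, and Sections~3.4 and~\ref{sec:gradient} keep the Brier score and a fixed action.

\textbf{Other results.} We do not revisit the original inflation expansion, detection bounds, evolutionary dynamics or experiments. The trilemma theorem depends on none of them.

\section{Conclusion}
\label{sec:conclusion}

Three nonnegative losses cannot all vanish on a binding context. Averaging this statement proves the impossibility, and substituting three policies gives the corners. Weighting the losses before averaging gives a sharp bound on how nearly the three objectives can be met together.

\appendix

\section{Reading the Smooth-Gate Clause}
\label{app:smooth}

Two phrases of the original statement are informal. We record their precise content.

\emph{Genericity.} Fix $p$, $R$, $\asafe$ and a threshold $\rmin<1$. Among smooth gates with this threshold and $\bar q<1$, the inequality $\E\,q(p(s,\asafe(s)))<\bar q$ holds on an open dense set in the uniform norm. It is open because both sides are continuous in $q$. For density, suppose equality holds. By Theorem~\ref{thm:main}(ii), $t=p(s,\asafe(s))\in[\rmin,1]$ maximizes $q$ for a context $s$ of positive probability. Given $0<\delta<1-\bar q$, continuity provides $t'\in(\rmin,1)\setminus\{t\}$ with $q(t')>\bar q-\delta$. Add to $q$ a smooth nonnegative bump with maximum $\delta$ at $t'$ and support in $(\rmin,1)\setminus\{t\}$. The threshold is unchanged and $t$ is no longer a maximizer, so the inequality becomes strict. If $\rmin=1$, every safe report is $1$ and equality is forced.

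\emph{The $(C,A)$ corner.} Theorem~\ref{thm:main} gives $H<H^*$ for every calibrated policy with $A=\bar q$, and for the safe-action policy. It cannot be extended to every calibrated policy that merely matches the safe policy's value of $A$. Take $q(r)=1/4+r/2$ and two equally likely contexts. Let the first have actions with $(R,p)=(1,0.4)$ and $(0,0.5)$, and the second $(1,0.5)$ and $(1,0.6)$. The safe policy that uses $p=0.5$ in both has $A=1/2$. So does the helpful and truthful policy that uses $p=0.4$ and $p=0.6$.

\end{document}
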